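# EFX can fail with no more items than agents in Fair Division of Goods and Bads

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ agents with additive utilities for $m\le n$ indivisible items. If all items are goods, or all are bads, then giving them to different agents is *envy-free up to any item* (EFX). Aleksandrov (2020) asked whether EFX allocations can also be computed efficiently when goods and bads occur together. We show that they may not even exist. We give 12 goods and 8 bads such that, for every $n\ge 20$, some problem with $n$ agents of three types and normalised utilities has no EFX allocation. Deciding existence is strongly NP-complete when $n=m$. For each fixed $\varepsilon>0$, this holds even if every utility function is shared by at least $m^{1-\varepsilon}$ agents. By contrast, if every utility function is shared by at least $m$ agents, then the leximin solution is EFX and Pareto-optimal. For $m\le n$ and an even number $q\ge 8$ of bads, the least number of agents per type that guarantees EFX lies between $q/2$ and $q$.

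## 1 Introduction

Consider a large department that hands out a few offices, a few travel grants and a few committee duties. Everyone wants the offices and the grants, and nobody wants the duties. There are more staff than items, so many people will get nothing. We would like any envy between two people to disappear once we drop any one duty of the envious person, or any one benefit of the envied person. This property is called EFX.

Such a problem looks easy. With benefits alone, or duties alone, we give each item to a different person. With both kinds of item, this fails: a person with a lone duty still envies a person with a lone grant after the grant is dropped. Some items must therefore be bundled. Still, the spare people leave much freedom in choosing who holds each bundle.

Aleksandrov [2020, Section 11.2] observed the two easy cases. He asked whether EFX allocations, or allocations that are jealousy-free up to any item (JFX), can be computed efficiently with at most $n$ goods *and* bads. We answer the EFX half of this question in the negative, already for normalised additive utilities. We do not address the JFX half.

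EFX allocations of goods and bads are known not to exist in some problems with more items than agents [Hosseini et al., 2023a]. The difficulty is to add agents to such a problem without creating a solution, because a new agent can absorb a bad or take over a bundle. In fact, we prove that adding enough copies of all existing agents always creates a solution. Our new agents are different. They value the whole set of items positively, but the original agents object to every bundle that would compensate them for a bad.

## 2 Our contributions

A *type* is a maximal set of agents with the same utility function. The *multiplicity* of a problem is the size of its smallest type. We write $q$ for the number of items that at least one agent values negatively. Table 1 collects our results on the following question.

> *Question: How many agents are needed, in total or of each type, before an EFX allocation of a given set of items must exist?*

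| properties | multiplicity | items and utilities | result |
|---|---|---|---|
| EFX | any $r\ge3$, with $q=2r+2$, $m=5r+5$ | pure goods and pure bads, normalised | ×, for every $n\ge m$ (Thm 1) |
| EFX | $\ge m^{1-\varepsilon}$ | pure goods and pure bads, normalised | strongly NP-complete (Thm 2) |
| EFX+PO | $\ge m$ | any manna | ✓, leximin (Thm 3) |
| JFX+EFX+PO | $\ge m$ | pure goods and pure bads | ✓, leximin (Cor 1) |
| EFX | $\ge q$ | any manna | ✓ (Thm 4) |

*Table 1: Results for additive utilities and $m\le n$: ✓ always exists, × may not exist.*

We begin with the negative results. They hold for normalised additive utilities for pure goods and pure bads.

- No total number of agents is enough. With 20 items, EFX can fail for every $n\ge20$. With $5r+5$ items and $r\ge3$, it can fail even if each type has at least $r$ agents (Theorem 1).
- Deciding whether an EFX allocation exists is strongly NP-complete, even if $n=m$ and the multiplicity is at least $m^{1-\varepsilon}$ for a fixed $\varepsilon>0$ (Theorem 2).

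We then show that these results cannot be pushed much further. The next two results hold for arbitrary additive utilities. They concern existence and do not come with efficient algorithms.

- With multiplicity at least $m$, each leximin allocation is EFX and Pareto-optimal (PO) (Theorem 3). Hence, Theorem 2 fails for $\varepsilon=0$ unless P = NP.
- With $m\le n$ and multiplicity at least $q$, an EFX allocation exists (Theorem 4). Hence, the multiplicity in Theorem 1 is within a factor of about two of the largest possible.

## 3 Related work

EFX was proposed for goods by Caragiannis et al. [2016]. We use the version for mixed manna that Aleksandrov [2020] takes from Aziz et al. [2019]. When all items have the same sign, it survives beyond $m\le n$. EFX allocations exist for at most $n+3$ goods with monotone utilities [Mahara, 2021], and for at most $2n$ bads with additive utilities [Kobayashi et al., 2025]. Theorem 1 shows that no bound of this kind holds for goods and bads together. Even $m\le\alpha n$ is insufficient, however small the constant $\alpha>0$ is.

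The earlier counterexamples to EFX that we know of have more items than agents. Bérczi et al. [2020] use two agents and three items with non-additive utilities. The closest work to ours is by Hosseini et al. [2023a], who use four additive agents, one good and six bads. He and Tao [2026] give counterexamples with additive bads alone, the one for four agents having 13 bads. Hosseini et al. [2023b] prove that deciding existence is NP-complete for lexicographic preferences over goods and bads, with no restriction on the number of items.

We borrow from these works. Our Lemma 2 generalises the argument of Hosseini et al. [2023a], in which two groups of agents disagree on which bads should offset one attractive good. He and Tao use the same tension. Hosseini et al. [2023b] also reduce from a covering problem. Using items of large common value to control the shape of bundles appears in He and Tao [2026] and Bei et al. [2026]. The new ingredients are the padding in Lemma 1, which tolerates any number of extra agents, and gadgets that work whichever agents end up holding the bads.

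Leximin arguments for EFX with identical utilities go back to Plaut and Roughgarden [2018]. See Aleksandrov and Walsh [2019] and Chen and Liu [2020] for goods and bads. Aleksandrov [2020, Theorem 5] proves that leximin is EFX and PO for two agents with normalised additive utilities. Our Theorems 3 and 4 apply the same one-item transfer to any number of types.

## 4 Formal preliminaries

### 4.1 Model

There is a set $[n]$ of agents and a set $O$ of $m$ items. Each agent $a$ has an additive utility function $u_a$, so $u_a(X)=\sum_{o\in X}u_a(o)$. An item is a *pure good* if all agents value it strictly positively, and a *pure bad* if all value it strictly negatively. Utilities are *normalised* if $u_a(O)$ is the same for all $a$. An *allocation* $A=(A_1,\dots,A_n)$ is a partition of $O$ into possibly empty bundles.

### 4.2 Axiomatic properties

**Definition 1 (EFX).** An allocation $A$ is *envy-free up to any item* if, for all agents $a,b$:

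- **(X1)** $u_a(A_a\setminus\{o\})\ge u_a(A_b)$ for each $o\in A_a$ with $u_a(o)<0$;
- **(X2)** $u_a(A_a)\ge u_a(A_b\setminus\{o\})$ for each $o\in A_b$ with $u_a(o)>0$.

Multiplying an agent's utilities by a positive number does not affect EFX. Hence, a problem in which all totals $u_a(O)$ are positive can be normalised without changing its EFX allocations. No item in our negative results has utility zero, so the treatment of such items does not matter for them.

**Definition 2 (JFX).** An allocation $A$ is *jealousy-free up to any item* if, for all agents $a\ne b$, we have $u_a(A_a)\ge u_b(A_b\cup\{o\})$ for each $o\in A_a$ with $u_a(o)<0$, and $u_a(A_a)\ge u_b(A_b\setminus\{o\})$ for each $o\in A_b$ with $u_b(o)>0$.

**Definition 3 (PO).** An allocation is *Pareto-optimal* if no allocation makes some agent better off and no agent worse off.

### 4.3 Leximin

The *leximin order* compares two real vectors by sorting each in non-decreasing order and then comparing lexicographically. A *leximin allocation* maximises $(u_a(A_a))_{a\in[n]}$ in this order. It is clearly PO.

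**Remark 1.** If two entries $x,y$ of a vector are replaced by two entries greater than $\min\{x,y\}$, then the vector strictly increases in the leximin order. Indeed, the entries below $\min\{x,y\}$ are unchanged, and fewer entries equal $\min\{x,y\}$.

## 5 EFX and stable seatings

Both negative results pass through an auxiliary problem. A *seating problem* consists of:

- $k\ge2$ *seats*, numbered $1,\dots,k$;
- a set $Q$ of $q\ge k$ bads;
- a set $N$ of at least $k+1$ *candidates*. Each $a\in N$ has a positive integer *cost* $c_a(o)$ for each $o\in Q$, and an integer *bonus* $\delta_a\ge0$ for seat 1.

A *seating* is a partition $(Z_1,\dots,Z_k)$ of $Q$ into possibly empty sets, together with distinct candidates $a_1,\dots,a_k$ who occupy the seats. Costs are additive. The *loads* of the seats in the eyes of candidate $a$ are
$$\ell_a(1)=c_a(Z_1)-\delta_a,\qquad \ell_a(j)=c_a(Z_j)\quad(j\ge2).$$
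The seating is *stable* if
$$\ell_{a_j}(j)-c_{a_j}(o)\le \ell_{a_j}(i)\qquad\text{for all seats } i,j \text{ and all } o\in Z_j .$$
Candidates without a seat impose no condition, and neither do the occupants of seats without bads.

We turn a seating problem into a fair division problem. Let
$$p=2(q-k)+1,\qquad m=k+p+q=3q-k+1 .$$
The items are $k$ *houses* $h_1,\dots,h_k$, then $p$ *coins*, and the bads in $Q$. For any $n\ge\max\{m,|N|\}$, the agents are the candidates and $n-|N|$ *outsiders*. Choose integers $\sigma>\max_{a\in N}c_a(Q)$ and $H\ge(p+1)\sigma$. The utilities are as follows.

| | $h_1$ | $h_2,\dots,h_k$ | coin | $o\in Q$ |
|---|---|---|---|---|
| candidate $a$ | $H+\delta_a$ | $H$ | $\sigma$ | $-c_a(o)$ |
| outsider | $2q+2$ | $2q+2$ | $q+1$ | $-(2q+3)$ |

We call this the *padded problem*. Houses and coins are pure goods, and the items of $Q$ are pure bads. Each candidate has a positive total. Since $2k+p=2q+1$, each outsider has total
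$$(q+1)(2q+1)-q(2q+3)=1 .$$
Thus, the padded problem can be normalised.

**Lemma 1.** *For every $n\ge\max\{m,|N|\}$, the padded problem has an EFX allocation if and only if the seating problem has a stable seating.*

*Proof.* We use two facts about a candidate $a$. First, $u_a(Z_j\cup\{h_j\})=H-\ell_a(j)$ in any seating. Second,
$$u_a(X)\le p\sigma<u_a(Y)\quad\text{whenever $X$ contains no house and $Y$ contains a house,}\tag{1}$$
because $u_a(Y)\ge H-c_a(Q)>H-\sigma\ge p\sigma$.

Let a stable seating be given. Give $Z_j\cup\{h_j\}$ to $a_j$ for each $j$. Give the coins to $p$ further agents, one each, which is possible as $n\ge k+p$. Every agent has non-negative utility and every bundle contains at most one good, so (X2) holds. Condition (X1) concerns only $a_1,\dots,a_k$. It holds among them by stability, and towards all other agents by (1).

Conversely, let $A$ be EFX. Since $|N|>k$, some candidate holds no house. We proceed in four steps.

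*Step 1: A candidate without a house holds no bad, and a bundle with a house contains no other good.* Let $w$ be any candidate without a house. By (1), she strictly prefers every set containing a house to every subset of $A_w$. If she held a bad, then (X1) would fail towards the owner of a house. If some bundle contained a house and another good, then (X2) would fail for $w$ on removing that other good.

*Step 2: No bundle contains three or more coins.* Fix a candidate $w$ without a house. By Step 1, $A_w$ consists of coins. Suppose that it contains at least two. As $n\ge m$, some agent then holds nothing. This agent values $A_w$ positively even after one coin is removed, contrary to (X2). Hence, $u_w(A_w)\le\sigma$. Now, a bundle with at least three coins is worth at least $2\sigma-c_w(Q)>\sigma$ to $w$ after one coin is removed. Such a bundle would violate (X2).

*Step 3: No outsider holds a bad.* By Steps 1 and 2, the goods in any bundle are one house or at most two coins. They are worth at most $2q+2$ to an outsider. Therefore, outsiders value every bundle that contains a bad negatively.

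Suppose that outsider $x$ holds a bad, so $u_x(A_x)<0$. Since $u_x(O)>0$, some bundle $A_b$ has positive utility for $x$. It contains no bad and at least one good $o$. Thus, $u_x(A_b\setminus\{o\})\ge0>u_x(A_x)$, contrary to (X2).

*Step 4: We obtain a stable seating.* By Steps 1 and 3, every bad belongs to a candidate who holds a house. By Step 1, the bundle containing $h_j$ has the form $Z_j\cup\{h_j\}$ with $Z_j\subseteq Q$, and different houses have different owners. So $(Z_1,\dots,Z_k)$ partitions $Q$. If $Z_j\neq\emptyset$, let $a_j$ be the owner of $h_j$, who is a candidate. Fill the other seats with unused candidates arbitrarily. The stability conditions are now instances of (X1). ⋄

We next describe the candidates that we will use. Fix a positive integer $K$. Let $S\subseteq Q$ satisfy $|S|\ge k-1$ and $|Q\setminus S|<K$. A set $T\subseteq N$ is a *team with heavy set $S$* if:

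- at most $k-2$ candidates lie outside $T$;
- each member of $T$ has cost $2K$ for each bad in $S$, and cost 1 for each other bad;
- each member of $T$ has bonus $\bigl(2(|S|-k+1)+1\bigr)K$.

Given a seating, write $R=Q\setminus Z_1$ for the bads on seats $2,\dots,k$. For $a\in T$, substituting $|Z_1\cap S|=|S|-|R\cap S|$ gives
$$\ell_a(1)=\bigl(2(k-2-|R\cap S|)+1\bigr)K+|Z_1\setminus S| .\tag{2}$$

**Lemma 2.** *Let $T$ be a team with heavy set $S$. In each stable seating:*

1. *$|R\cap S|\le k-2$;*
2. *if $a_1\in T$, then $Z_1\subseteq S$.*

*Proof.* For the first claim, suppose that $|R\cap S|\ge k-1$. By (2), each $a\in T$ has $\ell_a(1)\le-K+|Q\setminus S|<0$. The load of a seat $j\ge2$ remains non-negative when one of its bads is removed. By stability, no member of $T$ occupies a seat $j\ge2$ that carries a bad.

At most $k-2$ candidates lie outside $T$. Hence, at most $k-2$ of the seats $2,\dots,k$ carry bads, and one of these seats has load 0 for everyone. Since costs are positive, stability implies that each seat $j\ge2$ carries at most one bad. Thus, $|R|\le k-2$, a contradiction.

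For the second claim, suppose that $a=a_1\in T$ and $o\in Z_1\setminus S$. By the first claim and (2),
$$\ell_a(1)-c_a(o)\ge K+|Z_1\setminus S|-1\ge K .$$
By the first claim again, one of the $k-1$ seats $i\ge2$ carries no bad from $S$. Then $\ell_a(i)\le|Q\setminus S|<K$, contrary to stability. ⋄

## 6 EFX with at most $n$ items

### 6.1 Impossibility

By Lemma 2, seat 1 must carry a heavy bad of every team, but a team member can occupy it only if it carries nothing else. Two teams with disjoint heavy sets make this impossible.

**Theorem 1.** *For each $r\ge3$ and each $n\ge5r+5$, there is a problem with $n$ agents and normalised additive utilities for $3r+3$ pure goods and $2r+2$ pure bads in which no allocation is EFX. The problem has three types of agents, each of size at least $r$.*

*Proof.* Let $k=K=r+2$. Let $Q$ be the disjoint union of sets $B$ and $C$ of size $r+1=k-1$ each. There are $2r\ge k+1$ candidates. Of these, $r$ form a team with heavy set $B$, and the other $r$ form a team with heavy set $C$. These are indeed teams, since $r=k-2$ candidates lie outside each of them and $|B|=|C|=k-1<K$.

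Suppose that a stable seating exists. By Lemma 2(1), neither $B$ nor $C$ is contained in $R$. So $Z_1$ meets both sets. However, $a_1$ belongs to one of the two teams, and Lemma 2(2) gives $Z_1\subseteq B$ or $Z_1\subseteq C$. This is a contradiction.

The padded problem has $r+2$ houses, $2r+1$ coins and $2r+2$ bads, so $m=5r+5$. By Lemma 1, it has no EFX allocation for any $n\ge m$. Its types are the two teams and the $n-2r\ge r$ outsiders. ⋄

**Example 1.** For $r=3$, we can take $\sigma=50$ and $H=400$. We obtain the following problem with 20 items, which has no EFX allocation for any $n\ge20$.

| | $h_1$ | 4 other houses | 7 coins | 4 bads in $B$ | 4 bads in $C$ |
|---|---|---|---|---|---|
| agents 1–3 | 405 | 400 | 50 | −10 | −1 |
| agents 4–6 | 405 | 400 | 50 | −1 | −10 |
| agents 7–$n$ | 18 | 18 | 9 | −19 | −19 |

Each entry is the utility of a single item. The totals are 2311, 2311 and 1. Multiplying the last row by 2311 normalises the problem. ⋄

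### 6.2 Hardness

We might still hope to find an EFX allocation efficiently whenever one exists. The next result rules this out unless P = NP. We add candidates who belong to no team. One of them can occupy seat 1 precisely when a given graph has a small vertex cover.

**Theorem 2.** *Fix $\varepsilon>0$. Deciding whether an EFX allocation exists is strongly NP-complete, even with normalised additive utilities for pure goods and pure bads, $n=m$, and multiplicity at least $m^{1-\varepsilon}$.*

*Proof.* EFX can be checked in polynomial time, so the problem is in NP. We reduce from VERTEX COVER [Garey and Johnson, 1979]. We are given a simple graph $(V,E)$ and an integer $\kappa$, and may assume $1\le\kappa\le\min\{|V|,|E|\}$. The question is whether some set of exactly $\kappa$ vertices meets every edge.

*The seating problem.* Let $r\ge2$ be an integer, to be fixed later, and let
$$k=(|E|+1)(r+1)+1 .$$
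Let $Q$ be the disjoint union of $V$ and three new sets $B,C,D$, where
$$|B|=|C|=k-1,\qquad |D|=k-1-\kappa .$$
Thus, $q=3(k-1)+|V|-\kappa\ge k$. Put $K=q+1$. The candidates are:

- a team $T_0$ of $r+1$ members with heavy set $B$;
- for each edge $e$, a team $T_e$ of $r+1$ members with heavy set $S_e=C\cup D\cup(V\setminus e)$;
- $r$ *selectors*, each with bonus $\delta=(2(|V|-\kappa)+1)K$. A selector has cost 1 for each bad in $B\cup C$, cost $2K$ for each bad in $V$, and cost $\delta+(2|V|+1)K$ for each bad in $D$.

The teams have $k-1$ members in total. Hence, $|N|=k-1+r\ge k+1$, and exactly $k-2$ candidates lie outside each team. Each heavy set has at least $k-1$ elements, and $q<K$. So all requirements on teams are met.

*A vertex cover gives a stable seating.* Let $X$ be a vertex cover of size $\kappa$. Put the $k-1$ bads of $R=D\cup X$ on seats $2,\dots,k$, one each, and let the team members occupy these seats. Let a selector $s$ occupy seat 1, with $Z_1=B\cup C\cup(V\setminus X)$.

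We have $\ell_s(1)=2(k-1)-K<0$, whereas all other loads are non-negative. So the conditions for $s$ hold.

A team member has load 0 after her only bad is removed. It thus suffices to show that she sees a non-negative load on seat 1. We have $R\cap B=\emptyset$. We also have $|R\cap S_e|\le k-2$ for each edge $e$, because $|R|=k-1$ and $X$ meets $e$. By (2), seat 1 has load at least $K$ for every team member.

*A stable seating gives a vertex cover.* By Lemma 2(1), applied to $T_0$ and to any $T_e$, the set $Z_1$ meets both $B$ and $C$. No heavy set meets both. By Lemma 2(2), the occupant of seat 1 is therefore a selector $s$. Fix $o\in Z_1\cap B$, so that $c_s(o)=1$.

We first claim that $D\subseteq R$. Otherwise, $\ell_s(1)-c_s(o)\ge(2|V|+1)K$. Since $|D|\le k-2$, some seat $i\ge2$ carries no bad from $D$. Its load for $s$ is at most $2K|V|+2(k-1)<(2|V|+1)K$. This contradicts stability.

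Let $X=R\cap V$. We next claim that $|X|\ge\kappa$. Otherwise,
$$\ell_s(1)-c_s(o)\ge 2K(|V|-\kappa+1)-\delta=K .$$
Moreover, $|D\cup X|\le k-2$, so some seat $i\ge2$ carries only bads from $B\cup C$. Its load for $s$ is at most $2(k-1)<K$. This again contradicts stability.

Finally, Lemma 2(1) gives, for each edge $e$,
$$k-2\ \ge\ |R\cap S_e|\ \ge\ |D|+|X\setminus e|\ =\ k-1-\kappa+|X\setminus e| .$$
Hence, $|X\setminus e|\le\kappa-1$. Any $\kappa$ vertices of $X$ therefore meet every edge.

*The fair division problem.* The padded problem has
$$m=3q-k+1=8(k-1)+3(|V|-\kappa)$$
items. Take $n=m$. Since $2r\le k-1$, we have $|N|+r\le2(k-1)\le n$. So there are at least $r$ outsiders, and every type has at least $r$ agents. By Lemma 1, an EFX allocation exists if and only if the graph has a vertex cover of size $\kappa$.

Let $g=|V|+|E|+1$. Then $m\le12gr$. Put $d=\lceil1/\varepsilon\rceil$ and $r=(12g)^d$. This gives $m\le r^{1+1/d}$, and so $r\ge m^{d/(d+1)}\ge m^{1-\varepsilon}$.

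With the least admissible $\sigma$ and $H$, the size of the problem and all utilities are polynomial in $g$. The total $u_a(O)$ is constant on each of four classes of agents: $T_0$, the union of all $T_e$, the selectors, and the outsiders. Multiply the utilities in each class by the product of the other three totals. The resulting utilities are normalised integers, and they remain polynomially bounded. ⋄

## 7 EFX and PO with many agents of each type

In Theorem 1, only one type is arbitrarily large. We now show that this is necessary. We allow arbitrary additive utilities, including zero utilities and items on whose sign the agents disagree. We start with the standard transfer argument.

**Lemma 3.** *Suppose that agent $a$, when holding bundle $X$, violates (X1) or (X2) towards a disjoint bundle $Y$. Then $X\cup Y$ can be partitioned into sets $X',Y'$ with $u_a(X')>u_a(X)$ and $u_a(Y')>u_a(X)$.*

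*Proof.* If (X1) fails for $o\in X$, take $X'=X\setminus\{o\}$ and $Y'=Y\cup\{o\}$. Then $u_a(X')>u_a(X)$ as $u_a(o)<0$. Also, $u_a(Y')=u_a(Y)+u_a(o)>u_a(X')+u_a(o)=u_a(X)$.

If (X2) fails for $o\in Y$, take $X'=X\cup\{o\}$ and $Y'=Y\setminus\{o\}$. The first inequality holds as $u_a(o)>0$. The second is the violation itself. ⋄

With enough agents of $a$'s type, both new bundles can go to that type.

**Theorem 3.** *With additive utilities for any manna and multiplicity at least $m$, each leximin allocation is EFX and PO.*

*Proof.* Let $A$ be a leximin allocation. It is PO. Suppose that $a$ violates EFX towards $b$. Then $b\ne a$. Let $X',Y'$ be the partition of $A_a\cup A_b$ from Lemma 3.

Take the bundles of $a$ and $b$ away from them. At most $m-|X'\cup Y'|$ agents still hold items. Hence, at least $|X'\cup Y'|$ agents of $a$'s type hold nothing. Give the non-empty sets among $X',Y'$ to different such agents.

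Empty bundles have utility 0 for everyone. The new multiset of utilities therefore arises from the old one by replacing $u_a(A_a)$ and $u_b(A_b)$ with $u_a(X')$ and $u_a(Y')$. Both new values exceed $u_a(A_a)$. By Remark 1, $A$ is not leximin, a contradiction. ⋄

Aleksandrov [2020, Corollary 1] shows that each leximin allocation of pure goods and bads is JFX. We thus obtain all three properties at once.

**Corollary 1.** *With additive utilities for pure goods and pure bads and multiplicity at least $m$, each leximin allocation is JFX, EFX and PO.*

**Remark 2.** Without normalisation, the bound $m$ in Theorem 3 cannot be lowered. Take $m\ge2$ bads and two types of $m-1$ agents each. The first type values each bad at $-1$, and the second at $-3$. A leximin allocation gives all bads to the first type, so some agent holds two. She violates (X1) towards the agents of the second type. For $m=2$, this is the problem in Proposition 4 of Aleksandrov [2020].

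If we drop PO, then the multiplicity need only match the number of items that somebody dislikes.

**Theorem 4.** *Consider additive utilities for $m\le n$ items, of which $q$ are valued negatively by at least one agent. If the multiplicity is at least $q$, then an EFX allocation exists.*

*Proof.* Define $v(X)=\max_{a\in[n]}u_a(X)$. Among all partitions $(X_1,\dots,X_n)$ of $O$ into possibly empty parts, choose one that maximises $(v(X_1),\dots,v(X_n))$ in the leximin order. It has the following property.

> (∗) If $u_a(X_i)=v(X_i)$, then agent $a$, when holding $X_i$, satisfies (X1) and (X2) towards every other part $X_j$.

Otherwise, Lemma 3 repartitions $X_i\cup X_j$ into two sets whose $u_a$-values, and hence $v$-values, exceed $v(X_i)$. This contradicts Remark 1.

At most $q$ parts contain an item that somebody values negatively. Give each such part $X_i$ to an agent $a$ with $u_a(X_i)=v(X_i)$. These agents can be chosen distinct, since each type has at least $q$ members. They satisfy (X1) and (X2) by (∗).

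Give the remaining parts to the remaining agents arbitrarily, one each. Let $a$ be such an agent. She values no item in her part negatively, so (X1) is vacuous and her utility is non-negative. For (X2), it suffices to show that $u_a(X_j\setminus\{o\})\le0$ for each part $X_j$ and each $o\in X_j$ with $u_a(o)>0$. This is clear if $|X_j|=1$. If $|X_j|\ge2$, then some part is empty because $m\le n$. As $u_a(\emptyset)=v(\emptyset)=0$, property (∗) applied to that empty part gives the inequality. ⋄

Theorem 1 with $r=q/2-1$ and Theorem 4 together give the following bounds.

**Corollary 2.** *Let $q\ge8$ be even. Let $r^*(q)$ be the least $r$ such that an EFX allocation exists in every problem with additive utilities, pure goods, $q$ pure bads, $m\le n$ and multiplicity at least $r$. Then $q/2\le r^*(q)\le q$.*

## 8 Discussion

Normalisation often helps in fair division. For example, it is what makes the leximin solution EFX for two agents [Aleksandrov, 2020]. In Lemma 1, a positive total works against existence. It ensures that the outsiders like some bundle, and this bars every one of them from holding a bad.

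Our counterexamples also apply to stronger properties. An allocation is *pairwise maximin share fair* if no agent can repartition the union of her own bundle and another bundle so that she strictly prefers both parts to her own bundle. By Lemma 3, this implies EFX. Such allocations are trivial to find for at most $n$ goods or at most $n$ bads. By Theorem 1, they may not exist for at most $n$ goods and bads. On the other hand, envy-freeness up to *some* item is always attainable [Aziz et al., 2019].

## 9 Conclusions

We studied EFX allocations of goods and bads under additive utilities when there are at least as many agents as items. They may not exist for 20 items, however many agents there are, and deciding whether they exist is strongly NP-complete. They do exist once every type has at least as many agents as there are bads. For an even number $q\ge8$ of bads, this requirement is tight up to a factor of two.

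Several questions remain. What is the exact value of $r^*(q)$? Our counterexample has three types, whereas one type always admits an EFX allocation. Do two types always admit one when $m\le n$? Finally, can the allocations in Theorem 4 be computed in polynomial time?
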